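# System-wide diversity at every cutoff: ranking recommendations with constant error

Claude

*Autonomous unpublished manuscript*

## Abstract

Antikacioglu, Bajpai and Ravi select a set of recommendations that is diverse in two ways: each user sees many item categories, and each item reaches many user types. Their model gives no guarantee for the top of a list. We show that both kinds of diversity can be carried to all prefixes at once. Suppose every user has been assigned $c$ distinct items. (1) For disjoint categories and disjoint types, the lists can be ordered so that at every cutoff $k$, each user–category count, each item–type count and each item's total count is within an absolute constant of $k/c$ times its full value. The constant is large, but it does not depend on $c$, the graph or the taxonomy. (2) Such an order can be found with polynomially many arithmetic operations. (3) For overlapping categories and types, the error depends only on the numbers of categories and types. (4) The proof extends to hypergraphs of bounded rank and codegree. This gives a dimension-free Steinitz theorem for set systems on $n$ points with bounded degrees, bounded pairwise intersections and sets of size $O(\sqrt n)$.

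## 1. Introduction

A recommender system can lack diversity on either side. A user may see a single genre, and an item may reach a single demographic group. Antikacioglu, Bajpai and Ravi [1] treat both problems by selecting a subgraph $H$ of the candidate graph. Their objective adds relevance to two thresholded counts, $TUDiv$ for users and $TIDiv$ for items. For disjoint categories and types they optimize it exactly by minimum cost flow.

The output of that algorithm is a set, but a user receives a list and reads an unknown amount of it. A diverse set can have a top half with no diversity at all. Solving the problem separately for each cutoff does not help, because the solutions need not be nested. We therefore ask whether the lists can be ordered so that every cutoff shows a scaled copy of $H$.

For one user this is the classical chairman assignment problem, which has a solution with error below one. The difficulty is system-wide. If users order their lists independently, an item may end up last for its entire audience. A flow computation balances both sides at any one cutoff. Applying it recursively to halves of the lists loses up to one unit per level, for a total error of $O(\log c)$.

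We prove that this loss need not accumulate. Our algorithm also refines the lists level by level, but it cancels each rounding error during the next rounding. Cancelling an error at one item disturbs many users slightly. Cancelling those disturbances affects many items, still more slightly, and the process converges. The recently proved Komlós conjecture lets us carry out all these cancellations simultaneously.

## 2. Related Work and Contributions

### 2.1 Category-aware rankings

Celis, Straszak and Vishnoi [5] constrain the categories in every prefix of a single ranking. Tijdeman's chairman assignment theorem [20] gives proportional prefixes with error below one, and Liu and Reis [15] prove a weighted version. Work on exposure [8, 19, 21] optimizes distributions over rankings, so its guarantees hold in expectation. Our guarantee holds for one fixed ranking per user.

### 2.2 Graph-theoretic approaches

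A ranking is an edge coloring in which every user sees each color once. The equitable coloring theorem of de Werra [22] balances each color at each vertex of a bipartite graph. We need to balance every initial segment of the colors. Moreover, each edge is now subject to three constraints: its user, its user–category pair and its item–type pair.

### 2.3 Discrepancy and the Steinitz problem

The Steinitz problem asks for an order of given vectors in which all partial sums stay close to proportional. Chobanyan [7] reduced it to signing the vectors so that all prefix sums are small. With Banaszczyk's bound [3], this gives error $O(\sqrt{d\log n})$ for $n$ points that each lie in at most $d$ sets.

Altschuler and Tikhomirov [2] remove the logarithm from the prefix bound when $d$ is somewhat larger than $\log n$. The Euclidean Steinitz problem was settled in [17]. Guo, Fang and Lu [10, 11] proved the Komlós conjecture; see also [13]. Its prefix form, posed in [4], is false by an example of Kintali [14], so Chobanyan's reduction does not turn that theorem into a constant bound. We know of no earlier constant bound for our problem or for the set systems in Corollary 5.2.

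Our proof borrows bit-by-bit rounding [16], Huffman trees [12] and the shifting grids of Chaikin's corner cutting [6]. Biasing later roundings to cancel earlier errors goes back to error diffusion [9].

### 2.4 Summary of Contributions

Throughout, all users have the same number $c$ of distinct recommendations.

1. For disjoint categories and types, we find a ranking with constant error on both sides at every cutoff (Theorem 3.1). This is our main result.
2. Two short applications of classical tools delimit it. Error below one is achievable for the item–type counts alone (Proposition 3.3). Insisting on it can force error $\Omega(\log c)$ on the user side (Proposition 3.4).
3. We prove the main result for hypergraphs of bounded rank and codegree (Theorem 4.1).
4. We deduce bounds for overlapping taxonomies and for the Steinitz problem with bounded degrees and intersections (Section 5).

The paper is theoretical and contains no experiments.

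## 3. Disjoint Types and Categories

### 3.1 Rankings and their error

Let $H=(L\cup R,E)$ be a simple bipartite graph in which every user $u\in L$ has degree $c$. For example, $H$ may be an optimal solution from [1] with full lists. The *star* $\delta(x)$ is the set of edges at a vertex $x$. Categories partition each user's star, and types partition each item's star. We call the parts *classes*.

A *ranking* is a map $\pi:E\to\{1,\dots,c\}$ that is a bijection on every user's star. For $w\subseteq E$, put
$$H_k=\{e:\pi(e)\le k\},\qquad \operatorname{err}(w,k)=|w\cap H_k|-\frac kc\,|w|.$$

> **The all-cutoff ranking problem.**
> **Input:** The graph $H$ and a partition of every star into classes.
> **Output:** A ranking for which $|\operatorname{err}(w,k)|$ is small for every class or star $w$ and every cutoff $k$.

**Theorem 3.1.** *There is an absolute constant $C$ such that every instance has a ranking with $|\operatorname{err}(w,k)|\le C$ for all classes and stars $w$ and all $k$. It can be found deterministically in polynomial time in the unit-cost real-RAM model.*

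We prove a more general statement in Section 4. Ranking does not change $H$, so it preserves the objective value of [1]. It adds the following guarantees.

**Corollary 3.2.** *Let $w$ be a class or a star.*

*(a) In the ranking of Theorem 3.1, every threshold $\rho\ge0$ and cutoff $k$ satisfy*
$$\min\Big(\frac kc\rho,\ |w\cap H_k|\Big)\ \ge\ \frac kc\min(\rho,|w|)-C.$$
*Thus each term of $TUDiv$ and $TIDiv$ keeps its proportional share, up to $C$.*

*(b) In the same ranking, every attention curve $1\ge\alpha_1\ge\dots\ge\alpha_c\ge0$ with mean $\bar\alpha$ satisfies $\big|\sum_{e\in w}\alpha_{\pi(e)}-\bar\alpha|w|\big|\le C$.*

*(c) Suppose the lists are divided in advance into tiers, for instance by relevance, with the same tier sizes for all users. Then some ranking respects the tiers and keeps every such count within $C$ of the linear interpolation between tier boundaries.*

*Proof.* Part (a) is immediate. In (b), the difference equals $\sum_k(\alpha_k-\alpha_{k+1})\operatorname{err}(w,k)$, where $\alpha_{c+1}=0$. For (c), apply the theorem to each tier. ∎

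### 3.2 Error below one

We first drop the categories. The next proof is a randomized form of Chobanyan's rearrangement [7].

**Proposition 3.3.** *There is a ranking with $|\operatorname{err}(w,k)|<1$ for every class $w$ at an item and every $k$. It can be found with probability at least $1/2$ in time $O(|E|\log|E|)$.*

*Proof.* Consider the user stars and the item classes. Each edge lies in one set of each kind. For any map $\chi:E\to\{1,\dots,c\}$, let $N(w,k)$ count the edges of $w$ with $\chi\le k$. Let $V(w,k)$ be the distance from $N(w,k)$ to $[\lfloor t\rfloor,\lceil t\rceil]$, where $t=k|w|/c$. If all $V(w,k)$ vanish, then $\chi$ is the required ranking.

In one round, sort each set by $\chi$ and pair its first edge with its second, its third with its fourth, and so on. The pairs form two matchings on $E$, whose union is bipartite. Give paired edges opposite signs, choosing uniformly between the two signings of each component. Put $\chi'=\lceil\chi/2\rceil$ on positive edges and $\chi'=c+1-\lceil\chi/2\rceil$ on negative edges.

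For $k\le c/2$, the new count $N'(w,k)$ is an unbiased rounding of $N(w,2k)/2$ to a neighboring integer. We have $[\lfloor2t\rfloor,\lceil2t\rceil]\subseteq[2\lfloor t\rfloor,2\lceil t\rceil]$. Also, the distance to an interval with integer ends is linear between consecutive integers. Hence $\mathbb E\,V'(w,k)\le V(w,2k)/2$.

For $k>c/2$, the same argument applied to $|w|-N'(w,k)$ gives $\mathbb E\,V'(w,k)\le V(w,2(c-k))/2$.

After $O(\log|E|)$ rounds, the expected sum of all the nonnegative integers $V(w,k)$ is at most $1/2$. Each round takes linear time. ∎

Once categories are present, some slack on the item side is necessary.

**Proposition 3.4.** *There are instances with one type and three categories in which every ranking with error below one at all items has error $\Omega(\log c)$ on some user's class.*

*Proof.* Take users $u_1,\dots,u_c$ and an item $z$ adjacent to all of them. For $1\le p<c$, add a set $I_p$ of $c$ items and $c-1$ further users adjacent to all of $I_p$. Join $u_p$ to $c-p$ items of $I_p$, and join $u_{p+1}$ to the other $p$. Every degree is $c$. The categories are $\{z\}$, the union of the odd $I_p$, and the union of the even $I_p$.

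Error below one means that every item occupies each position exactly once. So in each position exactly one of $u_p,u_{p+1}$ sees an item of $I_p$. Let $t_p=\pi(u_pz)$. By induction, $u_{p+1}$ sees $I_p$ exactly in positions $t_1,\dots,t_p$. The error of this class at cutoff $k$ is
$$|\{i\le p:t_i\le k\}|-pk/c.$$

Schmidt's theorem [18] says that for any $c$ points in the unit square, some rectangle $[0,a]\times[0,b]$ contains a number of points differing from $cab$ by $\Omega(\log c)$. Apply it to the points $(i/c,t_i/c)$. Rounding $a,b$ down to multiples of $1/c$ changes the difference by at most two. ∎

## 4. Constant Error on Both Sides

We allow a recommendation to involve several items. Stars, classes, rankings and errors are defined as before.

**Theorem 4.1.** *Let $d\ge2$. Consider a hypergraph, with parallel edges allowed, such that*

- *each edge contains exactly one user and at most $d$ items;*
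- *any two distinct vertices lie in at most $d$ common edges;*
- *each user lies in exactly $c$ edges.*

*Partition each star arbitrarily into classes. Then some ranking has error $O(d^{32})$ on every class and star at every cutoff. It can be found deterministically in polynomial real-RAM time.*

Theorem 3.1 follows by taking $d=2$.

All implied constants below are absolute. We put $K=K_0d^{32}$, where $K_0$ is a sufficiently large absolute constant. Vectors indexed by a subset of $E$ are extended by zero. We write $y(w)=\sum_{e\in w}y_e$, and $\mathbf 1_e$ for the unit vector of an edge $e$.

### 4.1 Rounding with exact list lengths

We use the following form of the Komlós theorem.

**Theorem 4.2** (Guo, Fang and Lu [10, 11]). *Any real vectors of Euclidean norm at most one can be signed so that their sum has maximum norm at most $\kappa=8272$. The signs can be found deterministically in polynomial time in the unit-cost real-RAM model.*

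**Lemma 4.3.** *Let $F\subseteq E$, and let $0\le x^1\le x^2\le1$ be vectors in $\mathbb R^F$ with integer sums on every user's star. Let $a_e$, for $e\in F$, be vectors with $\|a_e\|_2\le\varepsilon$. Then there are sets $X^1\subseteq X^2\subseteq F$ such that each $z^i=\mathbf 1_{X^i}-x^i$ sums to zero on every user's star and*
$$\Big\|\sum_e z^i_ea_e\Big\|_\infty\le(1+6\kappa)\varepsilon .$$

*Proof.* For each user, form a matrix with a row $(x^1_e,\ x^2_e-x^1_e,\ 1-x^2_e)$ for each of its edges in $F$. The row sums are one and the column sums are integers. Writing $p_{e,t}$ for the entries, we track the three vectors $\sum_{e\in F}p_{e,t}a_e$, for $t=1,2,3$.

Choose the least $b\ge0$ with $2^b\ge|F|$. By integrality of flows, we can round every entry up or down to a multiple of $2^{-b}$ while preserving all row and column sums. This moves each tracked vector by at most $\varepsilon$.

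For $l=b,\dots,1$, consider the entries that are odd multiples of $2^{-l}$. Every row and column contains an even number of them, so they decompose into cycles. Since a matrix has three columns, the cycles can be taken to have length at most six.

Adding alternately $+1$ and $-1$ around one cycle changes the concatenation of the tracked vectors by a vector of norm at most $6\varepsilon$. Sign the cycles of all users together by Theorem 4.2, and add $2^{-l}$ times the signed sum. The entries remain in $[0,1]$ and become multiples of $2^{-l+1}$. All row and column sums are preserved, and each tracked coordinate moves by at most $6\kappa\varepsilon2^{-l}$.

At the end every row has a single one. Let $X^1$ be the support of the first column and $X^2$ the complement of the support of the third. ∎

Taking $x^1=x^2$ rounds a single vector.

**Lemma 4.4** (halving). *Let $F$ contain $\ell$ edges of each user, and let $\mathcal W$ be a family of sets with each edge in at most $D$ of them. Then $F$ can be ranked in $\ell$ positions so that, for every $w\in\mathcal W$ and $k$, the first $k$ positions contain $k|w\cap F|/\ell\pm O(\sqrt D\log\ell)$ edges of $w$.*

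*Proof.* Apply Lemma 4.3 with $x\equiv\lfloor\ell/2\rfloor/\ell$ and the incidence vectors of $\mathcal W$. Put the selected edges first and recurse on both parts. Each level adds $O(\sqrt D)$ to the error. ∎

Each edge lies in at most $2(d+1)$ classes and stars. If $c$ is odd, use Lemma 4.3 with $x\equiv1/c$ to fill the last position, at an additive cost of $O(\sqrt d)$. If $c<K$, Lemma 4.4 proves the theorem. From now on, $c$ is even and $c\ge K$.

### 4.2 A tree at each vertex

Classes can have very different sizes, so we organize them by scale. At each vertex $x$, start with its classes as parts. While there are at least two parts and the smallest has fewer than $c$ edges, merge the two smallest. If several parts then remain, merge them all in one *final merge*.

The sets that occur are the *nodes* at $x$. They form a tree with root $\delta(x)$, and nodes at different vertices are regarded as distinct. The *weight* $m(w)$ is the minimum of $c$, $|w|$ and the sizes of the siblings of $w$. A node is *regular* if $m(w)=c$ or $|w|\le2m(w)$.

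**Lemma 4.5.**

*(a) Siblings have equal weights, and a parent's weight is at least its children's. A user's root has weight $c$.*

*(b) Roots are regular. Every class is regular or is the difference of two regular nodes.*

*(c) Fix an edge $e\in\delta(x)$ and $M>0$. At most two nodes at $x$ containing $e$ have weight $c$. Summing over the nodes at $x$ that contain $e$,*
$$\sum_{m(w)\le M}\sqrt{m(w)}\le9\sqrt M,\qquad \sum_{m(w)\ge M}\frac1{m(w)}\le\frac6M .$$

*Proof.* Suppose $w$ arises in a non-final merge of $p$ and $q$, with $|p|\le|q|$. Then $m(p)=m(q)=|p|<c$. Every sibling of $w$ is a union of other parts present at that merge, so it has size at least $|q|$. Therefore
$$m(w)\ge\min(c,|q|)\ge\min(c,|w|/2).\tag{1}$$
The parent and children in a final merge all have weight $c$. This proves (a).

It also shows that roots, non-leaf nodes and children of a final merge are regular. So is $p$. Hence an irregular class must be the larger child $q=w\setminus p$ of a non-final merge. This proves (b).

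Only the root and its children can have weight $c$. Let $w_0\subset w_1\subset w_2$ be consecutive nodes with weights below $c$. Then (1) gives $m(w_2)\ge|w_1|\ge2m(w_0)$. Both bounds in (c) follow by summing geometric series and adding the nodes of weight $c$. ∎

### 4.3 Cancelling a rounding error

Put $S_j=c/2^j$, and let $J$ be the largest integer with $S_J\ge K$. For a *level* $0\le j\le J$, define
$$s_j(w)=m(w)/2^j.$$
A node is *$j$-thick* if $s_j(w)\ge K$. A set $G\subseteq E$ is *$j$-rich* if $|G\cap w|\ge s_j(w)/8$ for every $j$-thick node $w$.

The next lemma says that one edge can be imitated, on all thick nodes, by a very small vector on any rich set. It is the only place where we use the bound on common edges.

**Lemma 4.6.** *Let $G$ be $j$-rich. For every edge $e$ there is $\varphi_e\in\mathbb R^G$ that has the same sum as $\mathbf 1_e$ on every user's star and satisfies*
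$$\|\varphi_e\|_2\le4d^6K^{-1/2},\qquad \Big(\sum_{w\ j\text{-thick}}\sqrt{s_j(w)}\,\big(\mathbf 1_e(w)-\varphi_e(w)\big)^2\Big)^{1/2}\le17d^8K^{-1/4}.$$

*Proof.* Write $s=s_j$ and $S=S_j$.

*Averaging at one vertex.* Let $M\ge K$, and suppose the root at $x$ has $s\ge M$. By Lemma 4.5(a), the minimal nodes at $x$ with $s\ge M$ partition $\delta(x)$. Call them blocks. Every node at $x$ with $s\ge M$ is a union of blocks.

Define a linear map $A^x_M$ on $\mathbb R^{\delta(x)}$ by sending $\mathbf 1_f$ to the uniform probability vector on $G\cap B$, where $B$ is the block containing $f$. It preserves the sum on every node at $x$ with $s\ge M$. Since $|G\cap B|\ge M/8$,
$$\|A^x_Mv\|_1\le\|v\|_1,\qquad \|A^x_Mv\|_\infty\le8\|v\|_1/M.\tag{2}$$

*The iteration.* A *demand* $g$ is a family of vectors $g^x\in\mathbb R^{\delta(x)}$, one for each vertex. For a node $w$ at $x$, write $g(w)=g^x(w)$. Define
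$$\operatorname{mass}(g)=\sum_x\|g^x\|_1,\qquad \operatorname{load}(g)=\max_x\|g^x\|_1,\qquad \|g\|_*^2=\sum_{w\ j\text{-thick}}\sqrt{s(w)}\,g(w)^2.$$
A vector $y\in\mathbb R^E$ gives a demand $[y]$ by restriction to the stars.

Put $Q_t=Kd^{8t}$ and $M_t=\min(Q_t,S)$. At stage $t$, all users are *active*. An item is active if its root has $s\ge Q_t$. Starting from $g_0=[\mathbf 1_e]$, define
$$h_t^x=\begin{cases}A^x_{M_t}g_t^x&\text{if $x$ is active},\\0&\text{otherwise},\end{cases}\qquad y_t=\sum_xh_t^x,\qquad g_{t+1}=h_t-[y_t].$$
Thus $g_{t+1}^x$ is the restriction of $-\sum_{x'\ne x}h_t^{x'}$ to $\delta(x)$.

Let $T$ be the first index with $Q_T>S$. From stage $T$ on, only users are active. Each edge has a single user, so $g_{T+1}$ is zero at all users. Hence $h_{T+1}=0$ and $g_{T+2}=0$.

Set $\varphi_e=\sum_{t\le T}y_t$ and $r_t=g_t-h_t$. Telescoping gives
$$[\mathbf 1_e-\varphi_e]=\sum_{t=0}^{T+1}r_t .$$
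Each $r_t$ sums to zero on every user's root, which proves the first assertion. It also sums to zero on every node with $s\ge Q_t$. In particular, $\|r_0\|_*=0$.

*The estimates.* An edge at $x$ has at most $d$ other vertices, so the mass grows by a factor of at most $d$ per stage. Two vertices share at most $d$ edges, so (2) gives $\operatorname{load}(g_{t+1})\le8d\operatorname{mass}(g_t)/M_t$. Therefore
$$\operatorname{mass}(g_t)\le d^{t+2},\qquad \operatorname{load}(g_t)\le8d^{t+2}/M_{t-1}\quad(t\ge1).$$
We also have $M_t\le d^8M_{t-1}$, and $M_t\ge Kd^{8(t-1)}$ for $t\le T$.

Any node with $r_t(w)\ne0$ has $s(w)\le M_t$. Bound one factor of $r_t(w)^2$ by the load, and apply Lemma 4.5(c) to each edge in the other factor. For $1\le t\le T+1$, this gives
$$\|r_t\|_*^2\le9\sqrt{M_t}\operatorname{load}(r_t)\operatorname{mass}(r_t)\le288\,d^{2t+4}\frac{\sqrt{M_t}}{M_{t-1}}\le288\,d^{16-2t}K^{-1/2}.$$
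Summing square roots proves the bound on $\|[\mathbf 1_e-\varphi_e]\|_*$.

Finally, (2) gives
$$\|y_t\|_2\le\sqrt{8/M_t}\operatorname{mass}(g_t)\le3d^{6-3t}K^{-1/2}.$$
Summing over $t$ proves the bound on $\|\varphi_e\|_2$. ∎

A *$j$-tilt on $G$* is a vector $y\in\mathbb R^G$ such that

- $y$ sums to zero on every user's star;
- $\|y\|_\infty\le1/100$;
- $|y(w)|\le2\sqrt{s_j(w)}$ for every $j$-thick node $w$.

Subtracting a tilt from a fractional solution is how we cancel an earlier error.

**Lemma 4.7.** *Let $F,x^1,x^2$ be as in Lemma 4.3, and fix at most three $j$-rich sets. The sets $X^1\subseteq X^2$ can be chosen so that each $z=z^i$ sums to zero on every user's star and has the following properties.*

*(a) $|z(w)|\le\sqrt{s_j(w)}$ for every $j$-thick $w$.*

*(b) On each of the given rich sets there is a $j$-tilt $y$ with $|z(w)-y(w)|\le s_j(w)^{-1/4}$ for every $j$-thick $w$.*

*Proof.* Give $a_e$ a coordinate $\mathbf 1_e(w)/\sqrt{s_j(w)}$ for each $j$-thick node. For each rich set, append the entries of its vector $\varphi_e$, together with the numbers
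$$s_j(w)^{1/4}\big(\mathbf 1_e(w)-\varphi_e(w)\big),\qquad w\ j\text{-thick}.$$
Lemmas 4.5(c) and 4.6 give $\|a_e\|_2=O(d^8K^{-1/4})=O(K_0^{-1/4})$.

For large $K_0$, Lemma 4.3 makes every coordinate of $\sum_ez_ea_e$ at most $1/100$ in absolute value. This proves (a).

For (b), take $y=\sum_ez_e\varphi_e$. It has the same user sums as $z$, and the appended coordinates bound $\|y\|_\infty$ and $|z(w)-y(w)|$. Finally, $|y(w)|\le\sqrt{s_j(w)}+s_j(w)^{-1/4}\le2\sqrt{s_j(w)}$. ∎

### 4.4 The algorithm

Let $P_j$ consist of $0$, $c$, and the odd multiples of $S_j$ in $(0,c)$, each rounded down to an even integer. The intervals $(p,q]$ between consecutive points of $P_j$ are the *level-$j$ cells*. Their lengths lie between $S_j/2$ and $3S_j$.

For $j<J$, each level-$j$ cell $(p,q]$ contains one or two points $r\in P_{j+1}$ in its interior. Their relative positions
$$\theta_r=\frac{r-p}{q-p}$$
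are close to $1/2$, or to $1/4$ and $3/4$. Since $K$ is large, they lie in $[1/5,4/5]$, and two of them differ by at least $2/5$.

These points cut the cell into *pieces*. Every level-$(j+1)$ cell is one piece or the union of two adjacent pieces. The old interior boundaries are thus discarded, so no early error is frozen into the ranking.

We also split $E$ into two halves, $E_0$ and $E_1$, which take turns cancelling each other's errors. Obtain them from Lemma 4.7 at level $0$, with $x\equiv1/2$ and no rich sets.

At level $j$, every edge is assigned to a cell. Each cell $I$ receives exactly $|I|/2$ edges of each half from each user. Write $E_i(I)$ for the edges of $E_i$ assigned to $I$. For $p\in P_j$, let $\operatorname{err}_j(w,p)$ be the number of edges of $w$ in cells to the left of $p$, minus $p|w|/c$.

We maintain two invariants.

**(A)** For every cell $I$, half $i$ and $j$-thick node $w$, the *density*
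$$\frac{|E_i(I)\cap w|}{|w||I|/(2c)}$$
differs from one by at most $64\sum_{l=0}^js_l(w)^{-1/2}$.

**(B)** For every cell $I$ and endpoint $p$ of $I$, there is a $j$-tilt $y^{I,p}$ on $E_0(I)$ such that every $j$-thick $w$ satisfies
$$|\operatorname{err}_j(w,p)-y^{I,p}(w)|\le2\sum_{l=1}^js_l(w)^{-1/4}.$$

Both sums are geometric. For large $K_0$, the bound in (A) is at most $1/2$ and the bound in (B) is at most one.

For a level-$j$ cell $I$ we have
$$|w||I|/(2c)\ge s_j(w)/4.\tag{3}$$
Hence (A) implies that $E_i(I)$ is $j$-rich. If $j<J$, it is then also $(j+1)$-rich.

At level $0$ there is one cell. Invariant (A) follows from Lemma 4.7(a), and (B) holds with zero tilts.

> **Algorithm 1.** For $j=0,\dots,J-1$, perform the following steps, using Lemma 4.7 at level $j+1$. In each rounding, the set selected for a new point $r$ goes to the left of $r$.
>
> 1. In every old cell $I=(p,q]$, round the vectors
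> $$x^r=\theta_r\mathbf 1-(1-\theta_r)y^{I,p}-\theta_ry^{I,q}$$
> on $E_0(I)$, with $E_1(I)$ as the rich set. Let $z^r$ be the rounding errors and $\hat y^r$ the resulting tilts on $E_1(I)$.
> 2. In every old cell $I$, round the vectors $\theta_r\mathbf 1-\hat y^r$ on $E_1(I)$. As rich sets, use $E_0(I')$ for the at most three new cells $I'$ that meet $I$. Let $\tilde z^r$ be the rounding errors. The resulting tilts for $\tilde z^r$ on the two cells with endpoint $r$ are the new $y^{I',r}$. At $0$ and $c$, use zero tilts.
>
> Finally, rank each level-$J$ cell by Lemma 4.4, with $\mathcal W$ the nodes of weight $c$.

**Lemma 4.8.** *Every step is well defined, and (A) and (B) hold at every level.*

*Proof.* Assume the invariants at level $j$. Tilts have entries of size at most $1/100$, so the vectors to be rounded lie in $[0,1]$ and increase with $r$. Their sum at each user is the integer $(r-p)/2$. Hence each new cell receives the right number of edges.

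Fix a $(j+1)$-thick node $w$, and put $s=s_{j+1}(w)$.

In Step 1, the selected set for $r$ contains $\theta_r|E_0(I)\cap w|$ edges of $w$, up to an error of $2\sqrt{2s}+\sqrt s\le4\sqrt s$. So the count in each piece is within $8\sqrt s$ of that piece's proportional share of the old cell.

A new cell has at most two pieces. By (3), its density differs from a convex combination of old densities by at most
$$\frac{16\sqrt s}{s/4}=\frac{64}{\sqrt s}.$$
This proves (A) for $E_0$. In particular, the sets used in Step 2 are rich. The same calculation, with error $3\sqrt s$, then proves (A) for $E_1$.

For (B), fix a new point $r$ in $I=(p,q]$, and write $\theta=\theta_r$. The edges now to the left of $r$ are those previously to the left of $p$, together with the two sets selected for $r$. Since $r=(1-\theta)p+\theta q$,
$$\begin{aligned}\operatorname{err}_{j+1}(w,r)-\tilde z^r(w)={}&(1-\theta)\big(\operatorname{err}_j(w,p)-y^{I,p}(w)\big)\\&+\theta\big(\operatorname{err}_j(w,q)-y^{I,q}(w)\big)\\&+\big(z^r(w)-\hat y^r(w)\big).\end{aligned}$$
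The first two terms together obey the old bound in (B). The third is at most $s^{-1/4}$ in absolute value. Replacing $\tilde z^r$ by either new tilt costs another $s^{-1/4}$. At $0$ and $c$ the error is zero. ∎

### 4.5 The final error

*Proof of Theorem 4.1.* By Lemma 4.5(b), it suffices to bound the error of a regular node $w$ by $O(K)$.

If $m(w)<K$, then $m(w)<c$, so $|w|<2K$ and there is nothing to prove. Otherwise let $j\le J$ be the last level at which $w$ is thick. Then $s_j(w)<2K$. By (B) and the definition of a tilt,
$$|\operatorname{err}_j(w,p)|\le1+2\sqrt{2K}\qquad(p\in P_j).\tag{4}$$

Suppose first that $m(w)=c$. Then $j=J$, and the cells have length $O(K)$. Each edge lies in at most $2(d+1)$ nodes of weight $c$. By Lemma 4.4, the error inside a cell is within $O(\sqrt d\log K)$ of a convex combination of the errors at its endpoints. Now apply (4).

Suppose instead that $|w|\le2m(w)$. Then $|w|/2^j<4K$, so by (A) each level-$j$ cell holds $O(K)$ edges of $w$.

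An edge's cell at each later level meets its cell at the preceding level. Its final position is therefore within
$$\sum_{l>j}3S_l\le3S_j$$
of its level-$j$ cell.

Let $k$ lie in the level-$j$ cell $(p,q]$. All such cells have length at least $S_j/2$. Hence $w\cap H_k$ differs from the set of edges of $w$ placed left of $p$ at level $j$ only within a bounded number of level-$j$ cells. The two counts differ by $O(K)$. Their targets differ by $(k-p)|w|/c\le12K$. Together with (4), this gives $|\operatorname{err}(w,k)|=O(K)$.

There are $O(c)$ cells over all levels, and Lemma 4.6 uses $O(\log c)$ stages. Every vector has polynomially many coordinates. The algorithm therefore makes polynomially many arithmetic operations, flow computations and calls to Theorem 4.2. ∎

## 5. Overlapping Types and Categories

Selecting an optimal $H$ is NP-hard when categories or types overlap [1]. Once $H$ is selected, it can still be ranked with an error that does not grow with the lists or the system.

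**Corollary 5.1.** *Let $H$ be a simple bipartite graph with $c$ edges per user. Suppose there are at most $m$ categories and at most $m$ types, overlapping arbitrarily. Then some ranking has error at most $2^{m-1}C$ for every user–category count and item–type count at every cutoff. For each count, $2^{m-1}$ can be replaced by the number of distinct combinations of categories, or of types, occurring among its edges.*

*Proof.* At each user, group the edges by the exact set of categories containing the item. At each item, group them by the exact set of types containing the user. Apply Theorem 3.1 to these classes and add their errors. ∎

When the overlaps between sets are small, the number of sets does not matter. We state this in the form of the Steinitz problem.

**Corollary 5.2.** *Let $d\ge2$. Consider sets of size at most $\Delta$ on $n$ points. Suppose every point lies in at most $d$ sets and any two sets share at most $d$ points. Then the points can be ordered so that, for every set $A$ and every $i$, the first $i$ points include*
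$$\frac in|A|\ \pm\ O(d^{33})\Big(1+\frac{\Delta^2}n\Big)$$
*points of $A$.*

*Proof.* Greedily partition the points into at most $d\Delta$ groups, each meeting every set at most once. Make each set and each group an item.

Give each point its own user with $c=n$ edges. One edge contains the user and all items containing the point. The other $n-1$ edges contain only the user. Use one class per vertex.

Theorem 4.1, with $d+1$ in place of $d$, assigns a position to each point and has error $C'=O(d^{32})$ on all sets and groups. Let $N(k)$ count the points in positions at most $k$. Summing over the groups gives $|N(k)-k|\le d\Delta C'$.

Sort the points by position. Given $i$, choose $k$ with $N(k-1)\le i\le N(k)$. Then $|i-k|\le d\Delta C'+1$. The first $i$ points include $k|A|/n\pm(C'+1)$ points of $A$. Replacing $k$ by $i$ costs at most $(d\Delta C'+1)\Delta/n$. ∎

For example, the cells of any Latin square can be ordered so that all rows, columns and symbols fill at the same rate, up to an absolute constant. Likewise, the triples of any Steiner triple system can be ordered so that every prefix is regular up to an absolute constant.

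## 6. Conclusions and Future Work

For equal list lengths and disjoint categories and types, the diversity of any selected subgraph can be preserved proportionally at all cutoffs, on both sides, with constant error. The guarantee compares each prefix with $H$. It does not say that $H_k$ is optimal among all subgraphs with $k$ edges per user.

Our constant is far too large to improve on halving at practical list lengths, and it would be valuable to determine the true one. We also leave open unequal list lengths and items repeated an unbounded number of times in one list.

The main remaining question is whether, for overlapping taxonomies, the error can depend only on the number of categories per item and types per user. Already for one user, this asks for Corollary 5.2 without its restrictions on intersections and set sizes.
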